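\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\no}{\mathit{not}\,}
\newcommand{\ar}{\leftarrow}
\newcommand{\SEM}{\mathit{SEM}}
\newcommand{\RAS}{\mathit{RAS}}
\newcommand{\RASW}{\mathit{RAS}^{w}}
\newcommand{\atoms}{\mathit{atoms}}
\newcommand{\hd}{\mathit{head}}
\newcommand{\ps}{\mathit{pos}}
\newcommand{\ngb}{\mathit{neg}}
\newcommand{\p}[1]{\mathit{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Query Answering over Open Domains:\\
A Characterization of Resource-Based Answer Set Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costantini and Formisano proposed a query-answering procedure for the resource-based answer sets of ground programs, and asked whether non-ground programs can be queried without grounding. We consider the case where no grounding is given in advance: a query holds if it is true in some model of the program over some finite universe. Taking resource-based answer sets to be the maximal consistently supported sets, we give a correct, complete and terminating tabled procedure for all function-free programs without constraints. Recursion, negation, disjunction and order comparisons are unrestricted. The problem is 2EXPTIME-complete.

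We then prove that decidability singles out this semantics. Consider the semantics that are invariant under renaming, retain all answer sets, evaluate a top layer of definite rules as usual, and have consistently supported, pairwise incomparable models. Resource-based answer set semantics is the only one of them that has both Relevance and a decidable query problem. The same holds with a weak form of Modularity in place of Relevance, even without order comparisons.
\end{abstract}

\section{Introduction}

Solvers for answer set programming (ASP) \cite{GL91} usually start by grounding the program, so they must be told which individuals exist. A long line of work aims instead at answering queries as Prolog does, looking only at what the query needs. Procedures for ground programs appear in \cite{GGMS09,MG14}. The calculus of \cite{BPS08} accepts non-ground programs, and is complete under restrictions on recursion. The systems of \cite{MSG17,Arias18} run without grounding, but are not guaranteed to terminate. Some limitation is unavoidable. If the universe is left open, as proposed in \cite{GP93}, query answering is undecidable even without function symbols. Decidability has been recovered by restricting the shape of the rules, as in guarded programs \cite{HNV08} and forest programs \cite{FH13}.

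Costantini and Formisano \cite{CF15,CF16} take another route: they keep the syntax and change the semantics. In their \emph{resource-based answer set semantics} (RAS), a proof that uses $\no A$ consumes it, and $A$ can then no longer be proved. Every program has a model, and the answer to a query depends only on the rules relevant to it. On this basis they design a tabled procedure for ground programs. The first question in their concluding remarks is whether Relevance, Modularity and tabling allow one to dispense with grounding.

To see what is at stake, consider the program $\Pi_1$:
\[
\p{beats}(X,Y)\ar\no\p{beats}(Y,X).\qquad
\p{cycle}\ar\p{beats}(X,Y),\p{beats}(Y,Z),\p{beats}(Z,X).
\]
The program mentions no individual. Over a non-empty universe it has no answer set, because of the instances of the first rule with $X=Y$. Under RAS those instances are harmless, and $\p{cycle}$ holds in some model exactly when there are at least three individuals. A procedure that works without grounding should answer ``yes'' here. It should also be able to answer ``no'' when no universe, however large, would do. We call this task the \emph{open query problem}.

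In this paper we solve the open query problem for RAS on function-free programs. We then ask whether a semantics closer to ASP could serve as well. Under mild assumptions the answer is negative. If Relevance is to be kept, then discarding a single resource-based answer set of a single ground program makes the problem undecidable. RAS thus marks the exact point at which these programs can be queried without a given grounding.

Several ingredients have a history. On normal programs RAS has the same credulous consequences as the $\iota$-answer sets of \cite{GGMS09}, which correspond to the justified extensions of \cite{Luk88}. The closest decidability result is that of \cite{HMSS01}, on satisfiability of Datalog with dense order and negation on extensional predicates. It rests on the fact that derivations are trees, and decidability for normal programs can also be obtained in that way. Disjunctive programs need a different argument, since an atom may be supported only by a case analysis over the whole model. We show that this analysis can always be replaced by one that involves a bounded number of individuals at a time. The proof uses the forth systems of existential pebble games \cite{KV95}. The characterization follows the pattern of Lindstr\"om's theorems \cite{Lin69}, where any departure from a given logic is shown to destroy one of its good properties. We know of no earlier result of this kind for extensions of answer set semantics; their structural properties are studied in \cite{Dix95,AP14}.

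In summary, for function-free programs and finite universes:
\begin{itemize}
\item
the open query problem for RAS is 2EXPTIME-complete, with or without disjunction, and a tabled procedure solves it, also for sequences of contextual queries;
\item
every extension of answer set semantics (Definition~\ref{extension}) that enjoys Relevance, or positive Modularity, either accepts all queries accepted by RAS or has an undecidable open query problem;
\item
for normal programs without order comparisons, the problem remains decidable if models must also include the well-founded true atoms;
\item
checking even one constraint on resource-based answer sets makes the problem undecidable.
\end{itemize}

Section~\ref{background} recalls the semantics. Section~\ref{procedure} presents the procedure and states the results, and Section~\ref{conclusions} concludes. Standard notions and all proofs are in the Appendix.

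\section{Background on Resource-based ASP}\label{background}

A \emph{program} is a finite set of rules
\[
H_1\vee\dots\vee H_l\ \ar\ A_1,\dots,A_m,\ \no B_1,\dots,\no B_n,\ \varphi
\qquad(l\geq1),
\]
where the atoms contain no function symbols and $\varphi$ is a conjunction of comparisons ($=$, $\neq$, $<$, $\leq$) between variables and constants. Constants are rational numbers. When order is not used, they are just names. No safety condition is imposed. A program is \emph{normal} if $l=1$ in every rule, and \emph{definite} if moreover $n=0$. We write $P,R$ for finite ground programs without comparisons, and $\Pi$ for arbitrary programs.

\begin{definition}\label{ras}
A set of atoms is \emph{consistently supported} in $P$ if it is an answer set of some subset of $P$. The \emph{resource-based answer sets} of $P$ are its maximal consistently supported sets. Their collection is denoted by $\RAS(P)$.
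\end{definition}

For normal $P$, a set $I$ is consistently supported when each of its atoms has a non-circular derivation by rules whose bodies are true in $I$. Thus Definition~\ref{ras} is the description of RAS given in \cite[Appendix~B]{CF16} and in \cite{Cos19}. For disjunctive $P$, the consistently supported sets are the interpretations that are answer sets of the rules they satisfy, as in \cite{LW16}.

One point needs care. In \cite{CF16} the semantics is also described layer by layer, and is said to extend the well-founded semantics. This does not agree with the description above: the program $\{b.\ \ a\ar\no b.\}$ has the maximal consistently supported sets $\{a\}$ and $\{b\}$. In this paper RAS always has the meaning of Definition~\ref{ras}. For normal programs we also treat the variant
\[
\RASW(P)=\{M\in\RAS(P): W^+(P)\subseteq M\},
\]
where $W^+(P)$ is the set of atoms true in the well-founded model.

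A \emph{semantics} $\SEM$ assigns to each finite ground program $P$ a collection of subsets of $\atoms(P)$, called its $\SEM$-models. It may be defined on all such programs or on the normal ones only. In the latter case all statements about it refer to normal programs.

\begin{definition}\label{extension}
$\SEM$ is an \emph{extension of answer set semantics} if the following hold.
\begin{itemize}
\item[(E1)] $\SEM$ is invariant under renaming of atoms.
\item[(E2)] Every answer set of $P$ belongs to $\SEM(P)$.
\item[(E3)] If $P_1$ is definite and no head of $P_1$ occurs in $P_2$, then every $M\in\SEM(P_1\cup P_2)$ is the least model of $P_1$ together with the facts $M\cap\atoms(P_2)$.
\end{itemize}
\end{definition}

A subprogram $P_2\subseteq P$ is \emph{self-contained} if it includes every rule of $P$ that has a head atom in $\atoms(P_2)$. Let $P_1=P\setminus P_2$ and $S\subseteq\atoms(P_2)$. The program $P_1/S$ is obtained from $P_1$ by evaluating in $S$ all body literals over $\atoms(P_2)$: rules with a false literal are dropped, and true literals are erased. The next two properties go back to Dix \cite{Dix95}. We state Relevance in the form needed for sequences of credulous queries, and Modularity only for modules that are used positively.

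\begin{definition}
$\SEM$ enjoys \emph{Relevance} if, for every self-contained $P_2\subseteq P$ and every $Q\subseteq\atoms(P_2)$, some member of $\SEM(P)$ includes $Q$ iff some member of $\SEM(P_2)$ does.
\end{definition}

\begin{definition}
$\SEM$ enjoys \emph{positive Modularity} if, whenever $P_2\subseteq P$ is self-contained and none of its atoms occurs negated in $P_1=P\setminus P_2$,
\[
\SEM(P)=\{S\cup N: S\in\SEM(P_2),\ N\in\SEM(P_1/S)\}.
\]
\end{definition}

\begin{proposition}\label{basic}
$\RAS$ is an extension of answer set semantics that enjoys Relevance and positive Modularity. $\RASW$ is an extension of answer set semantics that enjoys Relevance.
\end{proposition}

A \emph{query} is a finite set $Q$ of ground atoms. A query with variables is posed by making it the body of a rule with a new head. Given $\Pi$ and $Q$, let $K$ be the set of their constants, and call all other constants \emph{fresh}. For a finite set $E$ of fresh constants, $\Pi[E]$ is the grounding of $\Pi$ over the universe $K\cup E$. It consists of the instances whose comparisons are true, with the comparisons erased.

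\begin{definition}
The \emph{open query problem} for $\SEM$ asks, given $\Pi$ and $Q$, whether there are a finite set $E$ of fresh constants and an $M\in\SEM(\Pi[E])$ with $Q\subseteq M$.
\end{definition}

\section{A Proof Procedure for Non-Ground Programs}\label{procedure}

Fix $\Pi$ and $Q$, and let $k$ be the largest number of variables in a rule of $\Pi$. Let $B(E)$ be the set of ground atoms over $K\cup E$ with predicates from $\Pi$ and $Q$. For a set of atoms $I$ we write $I|_E=I\cap B(E)$. The procedure never looks at more than $k$ fresh constants at a time.

\begin{definition}[Windows and calls]
A \emph{window} is a set of at most $k$ fresh constants. A \emph{context} is a triple $(V,F,T)$, where $V$ is a window and $F,T$ are disjoint subsets of $B(V)$. A \emph{call} $(V,F,T,J)$ consists of a context and a set $J\subseteq T$.
\end{definition}

The set $F$ holds the atoms whose negations may be consumed. The set $T$ holds the atoms that are meant to become true, and $J$ those among them that are taken for granted. The call asks for a proof that $J$ is not enough, that is, that some further atom of $T$ must hold.

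\begin{definition}[Success and failure]\label{success}
The successful calls form the least set such that $(V,F,T,J)$ succeeds in each of the following cases.
\begin{itemize}
\item[(1)] \emph{A rule applies.} Some $r\in\Pi[V]$ has $\ps(r)\subseteq J$ and $\ngb(r)\subseteq F$, and $\hd(r)$ meets $T$ but not $J$.
\item[(2)] \emph{Constants are forgotten.} For some $V'\subseteq V$, the call $(V',F|_{V'},T|_{V'},J|_{V'})$ succeeds.
\item[(3)] \emph{Constants are introduced.} There is a context $(V',F',T')$ with $V\subseteq V'$, $F'|_V=F$ and $T'|_V=T$, such that $(V',F',T',J')$ succeeds for every $J'\subseteq T'$ with $J'|_V=J$.
\end{itemize}
All other calls \emph{fail}. The query $Q$ \emph{succeeds} if there is a context $(\emptyset,F,T)$ with $Q\subseteq T$ such that $(\emptyset,F,T,J)$ succeeds for every $J\subsetneq T$.
\end{definition}

\begin{definition}[Tabled evaluation]\label{table}
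Two calls are \emph{variants} if one is mapped to the other by an automorphism of $(\mathbb Q,<)$ that fixes $K$. Evaluation starts from the calls required by the query and follows cases (2) and (3), opening a table entry only for a call that has no variant in the table. Entries are then marked as successful according to Definition~\ref{success}, until no further entry can be marked.
\end{definition}

For instance, consider the query $\{q\}$ and the following program $\Pi_2$, where $k=2$.
\[
\begin{array}{ll}
r_1.\ \ a(X)\vee b(X). & r_3.\ \ a(X)\ar b(X),b(Y),X\neq Y.\\
r_2.\ \ q\ar a(X),b(X).\qquad & r_4.\ \ b(X)\ar a(X),a(Y),X\neq Y.
\end{array}
\]
No negation occurs, so $F=\emptyset$ throughout. The initial call is $(\emptyset,\emptyset,\{q\},\emptyset)$. By case (3) we introduce the constant $1$, with $T=\{q,a(1),b(1)\}$. Four sets $J$ have to be considered.
\begin{itemize}
\item For $J=\emptyset$, rule $r_1$ applies.
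\item For $J=\{a(1),b(1)\}$, rule $r_2$ applies.
\item For $J=\{a(1)\}$, we introduce the constant $2$ and add $a(2)$ to $T$. If $a(2)\notin J'$ then $r_1$ applies to $2$. Otherwise $r_4$ applies.
\item For $J=\{b(1)\}$, we proceed in the same way with $b(2)$ and $r_3$.
\end{itemize}
So the query succeeds. The last two branches both use the constant $2$, but for different individuals. The consistently supported set behind this proof is $\{q,a(1),b(1),a(2),b(3)\}$, and it does not fit into a window.

\subsection{Properties of the procedure}\label{properties}

The following results hold for programs as defined in Section~\ref{background}, which are function-free and have no constraints.

\begin{theorem}\label{correct}
The procedure is correct and complete: $Q$ succeeds iff, for some finite $E$, some resource-based answer set of $\Pi[E]$ includes $Q$.
\end{theorem}

\begin{theorem}\label{complexity}
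Tabled evaluation decides whether $Q$ succeeds in doubly exponential time, and in exponential time if arities are bounded. The open query problem for $\RAS$ is 2EXPTIME-complete. Hardness holds already for normal programs without comparisons.
\end{theorem}

As in \cite{CF16}, queries may be posed one after another, each in the context of the previous ones.

\begin{corollary}\label{contextual}
Let $A_1,\dots,A_n$ be ground atoms, whose constants are counted in $K$. Answer ``yes'' to $A_i$ iff the query formed by $A_i$ and the atoms previously answered ``yes'' succeeds. Then $A_i$ is answered ``yes'' iff some resource-based answer set of some $\Pi[E]$ contains $A_i$ and agrees with all previous answers. Moreover, some resource-based answer set of some $\Pi[E]$ agrees with all $n$ answers.
\end{corollary}

The procedure of \cite{CF16} first consults the well-founded model, and makes assumptions only about undefined atoms. This too can be done over an open domain, as long as order is not used.

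\begin{theorem}\label{wfs}
For normal programs whose only comparisons are $=$ and $\neq$, the open query problem for $\RASW$ is decidable in doubly exponential time.
\end{theorem}

\subsection{A characterization of the semantics}\label{characterization}

RAS accepts queries that answer set semantics rejects, so one may wish for a stricter semantics with the same good behavior. The next theorem excludes this. It makes no assumption that models are supported or minimal.

\begin{theorem}\label{gap}
Let $\SEM$ be an extension of answer set semantics. Suppose that some finite ground program $P_0$ has a resource-based answer set that is included in no member of $\SEM(P_0)$.
\begin{itemize}
\item[(a)] If $\SEM$ enjoys Relevance, then its open query problem is undecidable.
\item[(b)] If $\SEM$ enjoys positive Modularity, then its open query problem is undecidable, even for programs whose only comparison is $\neq$.
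\end{itemize}
In both cases predicates of arity at most two suffice, and normal programs suffice if $P_0$ is normal.
\end{theorem}

\begin{corollary}\label{unique}
Let $\SEM$ be an extension of answer set semantics that enjoys Relevance or positive Modularity. Assume that the $\SEM$-models of each program are consistently supported and pairwise incomparable under inclusion. Then the open query problem for $\SEM$ is decidable iff $\SEM=\RAS$. Under positive Modularity, this holds also for the problem restricted to programs without order comparisons.
\end{corollary}

Order comparisons cannot be removed from part (a). Indeed $\RASW$ satisfies its hypotheses, with $P_0=\{b.\ \ a\ar\no b.\}$. So the open query problem for $\RASW$ is undecidable with order, while by Theorem~\ref{wfs} it is decidable without.

In \cite{CF16} a constraint $\ar H$ is kept apart from the program, and selects the resource-based answer sets that do not contain $H$. Constraint checking is deferred there, with the suggestion that it can be done locally once the program is known to have such an answer set. Over open domains this knowledge does not help.

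\begin{proposition}\label{constraints}
It is undecidable, given a normal program $\Pi$ and ground atoms $A,H$, whether some resource-based answer set of some $\Pi[E]$ contains $A$ and not $H$. This holds even if $\neq$ is the only comparison and every $\Pi[E]$ has an answer set without $H$.
\end{proposition}

\section{Concluding Remarks}\label{conclusions}

Resource-based answer set semantics was derived from a reading of negation in linear logic. Corollary~\ref{unique} derives it from a computational requirement. The results also bear on plain ASP. If the procedure fails on $Q$, then no finite grounding has an answer set that includes $Q$. By Theorem~\ref{gap}, no extension with Relevance or positive Modularity and a decidable open query problem can rule out any further query.

The procedure is meant to establish what can be decided. An implementation would have to build contexts on demand instead of enumerating them. Proposition~\ref{constraints} shows that it would also have to restrict constraints, and it would be useful to know which restrictions suffice.

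We have considered finite universes, since RAS is defined for finite ground programs. Over an infinite universe maximal consistently supported sets need not exist. For $p(X)\ar\no p(Y),X<Y$ over all of $\mathbb Q$, a set is consistently supported iff the values it omits are unbounded above, and no such set is maximal. We do not know whether this can happen for function-free programs without order comparisons.

\appendix

\section{Background on ASP}

For a ground rule $r$, the sets $\hd(r)$, $\ps(r)$ and $\ngb(r)$ contain its head atoms, its positive body atoms and its negated body atoms. For a ground program $R$, let $R^+$ be the result of erasing all negative literals. A set $I$ is an \emph{answer set} of $P$ if it is a minimal model of $\{r\in P:\ngb(r)\cap I=\emptyset\}^+$ \cite{GL91}. Hence $I$ is consistently supported in $P$ iff there is an $R\subseteq P$ such that no negated atom of $R$ is in $I$, and $I$ is a minimal model of $R^+$. We then say that $R$ \emph{supports} $I$. As $P$ is finite, every consistently supported set is included in a resource-based answer set.

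We use the Splitting Theorem \cite{LT94} in the following form. Let $P_2\subseteq P$ be self-contained, $P_1=P\setminus P_2$, $U=\atoms(P_2)$ and $R\subseteq P$. Then $I$ is an answer set of $R$ iff $I\cap U$ is an answer set of $R\cap P_2$ and $I\setminus U$ is an answer set of $(R\cap P_1)/(I\cap U)$.

For normal $P$, let $\Gamma_P(I)$ be the least model of $\{r\in P:\ngb(r)\cap I=\emptyset\}^+$. The set $W^+(P)$ is the limit of the increasing sequence $\Gamma_P^{2n}(\emptyset)$ \cite{VG93}. It is a fixpoint of $\Gamma_P^2$, it is included in $\Gamma_P(W^+(P))$, and it is included in every answer set.

\section{Proofs from Section~\ref{background}}

For normal $P$, let $P^w$ be the set of rules of $P$ that have no negated atom in $W^+(P)$.

\begin{lemma}\label{wlemma}
Some member of $\RASW(P)$ includes $Q$ iff some consistently supported set of $P^w$ includes $Q$.
\end{lemma}
\begin{proof}
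Write $W^+$ for $W^+(P)$. Rules that support a superset of $W^+$ belong to $P^w$, which gives one direction.

Conversely, let $R\subseteq P^w$ support $I\supseteq Q$. We may assume that all positive bodies of $R$, and hence all its heads, lie in $I$. Put $O=\Gamma_P(W^+)$, so that $I\cup W^+\subseteq O$ and $W^+=\Gamma_P(O)$. Let $R_0$ consist of the rules of $P$ whose positive body lies in $W^+$ and whose negated atoms are outside $O$. Their heads lie in $W^+$, which is the least model of $R_0^+$. So $I\cup W^+$ is the least model of $(R\cup R_0)^+$, and it contains no negated atom of $R\cup R_0$. Any resource-based answer set that includes it is as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{basic}]
Condition (E1) is clear. For (E2), let $M$ be an answer set of $P$, and let $R$ support $I\supseteq M$. No negated atom of $R$ is in $M$, so $M$ is a model of $R^+$. Hence $M=I$, and $M$ is maximal.

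Let $P_2\subseteq P$ be self-contained, with $P_1$ and $U$ as above, and let $S=I\cap U$. By the Splitting Theorem, $I$ is consistently supported in $P$ iff $S$ is so in $P_2$ and $I\setminus U$ is so in $P_1/S$. Relevance follows, since the empty set is always consistently supported.

Suppose in addition that no atom of $U$ is negated in $P_1$. If $S$ and $I\setminus U$ are both maximal, so is $I$. If $I$ is maximal, so is $I\setminus U$. In that case $S$ is maximal too: for a consistently supported set $S'\supseteq S$ of $P_2$ we have $P_1/S\subseteq P_1/S'$, so $S'\cup(I\setminus U)$ is consistently supported in $P$. This proves positive Modularity. Condition (E3) follows, because the only resource-based answer set of a definite program is its least model.

The semantics $\RASW$ inherits (E1) and (E3). It satisfies (E2) because answer sets include $W^+(P)$. For self-contained $P_2$ we have $\Gamma_P(I)\cap U=\Gamma_{P_2}(I\cap U)$, hence $W^+(P)\cap U=W^+(P_2)$ and $P^w\cap P_2=P_2^w$. Relevance now follows from Lemma~\ref{wlemma} and the Splitting Theorem.
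\end{proof}

\section{Proofs from Section~\ref{properties}}

We repeatedly use the identity $B(E)\cap B(E')=B(E\cap E')$.

\subsection*{Correctness}

A \emph{realization} of a context $(V,F,T)$ is a tuple $(E,\hat F,\hat T,R)$ such that:
\begin{itemize}
\item $E\supseteq V$ is a finite set of fresh constants;
\item $\hat F$ and $\hat T$ are disjoint subsets of $B(E)$, with $\hat F|_V=F$ and $\hat T|_V=T$;
\item $R\subseteq\Pi[E]$, and every $r\in R$ has $\ngb(r)\subseteq\hat F$ and $\hd(r)\cap\hat T\neq\emptyset$.
\end{itemize}
A \emph{solution} of the realization is a model of $R^+$ included in $\hat T$. The set $\hat T$ itself is one. A \emph{certificate} for the call $(V,F,T,J)$ is a realization of its context that has no solution $N$ with $N|_V=J$.

\begin{lemma}\label{glue}
Let $(V,F,T)$ be a context. Suppose that finitely many calls $(V_i,F|_{V_i},T|_{V_i},J_i)$, with $V_i\subseteq V$, have certificates. Then the context has a realization whose solutions $N$ satisfy $N|_{V_i}\neq J_i$ for all $i$.
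\end{lemma}
\begin{proof}
Let $(E_i,\hat F_i,\hat T_i,R_i)$ be the certificates. An order-preserving injection of $K\cup E_i$ into $\mathbb Q$ that fixes $K\cup V_i$ turns the $i$-th certificate into another one for the same call. Since $\mathbb Q$ is dense, we may thus assume that the sets $E_i\setminus V_i$ are disjoint from $V$ and from each other. Put
\[
E=V\cup\bigcup_iE_i,\qquad \hat F=F\cup\bigcup_i\hat F_i,\qquad
\hat T=T\cup\bigcup_i\hat T_i,\qquad R=\bigcup_iR_i .
\]
We have $E_i\cap V=V_i$, and $E_i\cap E_j=V_i\cap V_j$ for $i\neq j$. On these intersections all the pieces agree with $F$ and $T$. Therefore $\hat T|_V=T$ and $\hat T|_{E_i}=\hat T_i$, and likewise for $\hat F$. Every atom of $\hat F$ lies in $B(V)$ or in some $B(E_i)$, so $\hat F\cap\hat T=\emptyset$. Thus $(E,\hat F,\hat T,R)$ is a realization. If $N$ is one of its solutions, then $N|_{E_i}$ is a solution of the $i$-th certificate, and so $N|_{V_i}\neq J_i$.
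\end{proof}

\begin{lemma}\label{sound}
Every successful call has a certificate.
\end{lemma}
\begin{proof}
We use induction on Definition~\ref{success}. In case (1), take $(V,F,T,\{r\})$. In case (2), apply Lemma~\ref{glue} to the restricted call. In case (3), apply it to the context $(V',F',T')$ and all the calls $(V',F',T',J')$ with $J'|_V=J$. The result is also a realization of $(V,F,T)$. If a solution $N$ had $N|_V=J$, then $N|_{V'}$ would be one of the excluded sets $J'$.
\end{proof}

\subsection*{Completeness}

Fix a consistently supported set $M$ of $\Pi[E]$, and let $P^*$ be the set of rules of $\Pi[E]$ that have no negated atom in $M$. In this subsection all windows are subsets of $E$. We consider triples $(V,T,J)$, where $V$ is a window and $J\subseteq T\subseteq M|_V$. A family of such triples is \emph{resistant} if each of its members $(V,T,J)$ satisfies the following.
\begin{itemize}
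\item[(R1)] If $r\in P^*\cap\Pi[V]$, $\ps(r)\subseteq J$ and $\hd(r)$ meets $T$, then $\hd(r)$ meets $J$.
\item[(R2)] For every $V'\subseteq V$, the family contains $(V',T|_{V'},J|_{V'})$.
\item[(R3)] For every window $V'\supseteq V$ and every $T'\subseteq M|_{V'}$ with $T'|_V=T$, the family contains some $(V',T',J')$ with $J'|_V=J$.
\end{itemize}
A union of resistant families is resistant, so there is a largest one. We write $T\rhd_VJ$ if it contains $(V,T,J)$. By the three cases of Definition~\ref{success}, the triples for which the call $(V,B(V)\setminus M,T,J)$ fails form a resistant family. Hence
\begin{equation}\label{fails}
\text{if }(V,B(V)\setminus M,T,J)\text{ fails, then }T\rhd_VJ .
\end{equation}

\begin{lemma}\label{closure}
\begin{itemize}
\item[(i)] If $T\rhd_VL$ and $L\rhd_VJ$, then $T\rhd_VJ$.
\item[(ii)] If $T\rhd_VJ$ and $J\subseteq L\subseteq T$, then $L\rhd_VJ$.
\end{itemize}
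\end{lemma}
\begin{proof}
In each case it suffices to show that the triples in the conclusion form a resistant family. Condition (R2) is immediate in both.

(i) For (R1), suppose that $\ps(r)\subseteq J$ and that $\hd(r)$ meets $T$. Then $\ps(r)\subseteq L$, so $\hd(r)$ meets $L$, and therefore it meets $J$. For (R3), given $T'$, first choose $L'$ with $T'\rhd_{V'}L'$ and $L'|_V=L$. Then choose $J'$ with $L'\rhd_{V'}J'$ and $J'|_V=J$.

(ii) A head that meets $L$ also meets $T$, which gives (R1). For (R3), let $L'\subseteq M|_{V'}$ with $L'|_V=L$, and put $T'=L'\cup T$. Then $T'|_V=T$, so $T'\rhd_{V'}J'$ for some $J'$ with $J'|_V=J$. The atoms of $J'$ inside $B(V)$ belong to $J\subseteq L$, and the others belong to $L'$. Thus $J'\subseteq L'\subseteq T'$, as required.
\end{proof}

Call $T\subseteq M|_V$ \emph{rigid on $V$} if $T\rhd_VJ$ implies $J=T$. By (R3), if $T$ is rigid on $V$ and $V'\subseteq V$, then $T|_{V'}$ is rigid on $V'$. For $I\subseteq M$, a window $V$ is \emph{settled in $I$} if $I|_V$ is rigid on $V$. Let $H(I)$ be the union of the sets $I|_V$ over all windows settled in $I$.

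A set $N\subseteq I$ is \emph{closed in $I$} if, whenever $r\in P^*$, $\ps(r)\subseteq N$ and $\hd(r)$ meets $I$, the set $\hd(r)$ also meets $N$. Every set is closed in itself. If $N$ is closed in $I$ and $I$ is closed in $I'$, then $N$ is closed in $I'$.

The next lemma turns global minimality into a property of windows.

\begin{lemma}\label{settled}
Let $I\subseteq M$, and suppose that $I$ is the only set that is closed in $I$ and includes $H(I)$. Then every window is settled in $I$.
\end{lemma}
\begin{proof}
We use induction on $|I|$. Suppose that $V$ is not settled in $I$. Choose a minimal $J$ with $I|_V\rhd_VJ$. Then $J\neq I|_V$, and $J$ is rigid on $V$ by Lemma~\ref{closure}(i).

If $V'$ is settled in $I$, so is $V\cap V'$, and (R2) gives $J|_{V\cap V'}=I|_{V\cap V'}$. Hence $H(I)|_V\subseteq J$. The set
\[
I_0=(I\setminus B(V))\cup J
\]
therefore includes $H(I)\cup J$, and it is a proper subset of $I$. Let $I_1$ be minimal among the sets that are closed in $I_0$ and include $H(I)\cup J$.

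We check that the induction hypothesis applies to $I_1$. We have $I_1|_V=J$, and $I_1|_{V'}=I|_{V'}$ for every $V'$ settled in $I$. All these windows are thus settled in $I_1$, so $H(I_1)\supseteq H(I)\cup J$. A set that is closed in $I_1$ and includes $H(I_1)$ is closed in $I_0$, and by minimality it equals $I_1$. Consequently every window is settled in $I_1$.

The set $I_1$ includes $H(I)$ and differs from $I$, so it is not closed in $I$. Take $r\in P^*$ with $\ps(r)\subseteq I_1$ and $\hd(r)\cap I_1=\emptyset$, and an atom $A\in\hd(r)\cap I$. Since $I_1$ is closed in $I_0$, we have $A\notin I_0$, and so $A\in I|_V$. Let $V_r$ be a window with $r\in\Pi[V_r]$, and put $V_0=V\cap V_r$. Then $A\in I|_{V_0}$.

By (R2), and because $J=I_1|_V$, we have $I|_{V_0}\rhd_{V_0}I_1|_{V_0}$. Apply (R3) to the window $V_r$ and the set
\[
T'=I_1|_{V_r}\cup I|_{V_0}.
\]
This gives a set $J'$ with $T'\rhd_{V_r}J'$ and $J'|_{V_0}=I_1|_{V_0}$. It follows that $J'\subseteq I_1|_{V_r}\subseteq T'$. By Lemma~\ref{closure}(ii), $I_1|_{V_r}\rhd_{V_r}J'$. As $V_r$ is settled in $I_1$, we get $J'=I_1|_{V_r}$. Now $\ps(r)\subseteq J'$, and $\hd(r)$ meets $T'$ in $A$ but does not meet $J'$. This contradicts (R1).
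\end{proof}

\begin{proof}[Proof of Theorem~\ref{correct}]
Let $Q$ succeed through the context $(\emptyset,F,T)$. By Lemmas~\ref{sound} and~\ref{glue}, this context has a realization $(E,\hat F,\hat T,R)$ all of whose solutions $N$ satisfy $N|_\emptyset=T$. Take a minimal solution. It is a minimal model of $R^+$ and is disjoint from $\hat F$, so $R$ supports it. It includes $Q$, and it extends to a resource-based answer set of $\Pi[E]$.

Conversely, let $Q\subseteq M\in\RAS(\Pi[E])$, and let $R$ support $M$. Then $R\subseteq P^*$. Every set closed in $M$ is a model of $R^+$, and hence equals $M$. By Lemma~\ref{settled} the empty window is settled in $M$. By \eqref{fails}, the call $(\emptyset,B(\emptyset)\setminus M,M|_\emptyset,J)$ succeeds for every $J\subsetneq M|_\emptyset$. So $Q$ succeeds.
\end{proof}

\subsection*{Complexity and further properties}

\begin{proof}[Proof of Theorem~\ref{complexity}]
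\emph{Upper bound.} Definition~\ref{success} is invariant under the automorphisms of $(\mathbb Q,<)$ that fix $K$. So variants succeed or fail together, and the marking of Definition~\ref{table} finds exactly the successful entries.

Every order-preserving bijection between finite subsets of $\mathbb Q$ extends to an automorphism. Up to variants, a window is therefore determined by the number of its elements in each interval delimited by $K$. Put $e=(|K|+k+2)^k$, and let $m$ be the largest size of $B(V)$ for a window $V$. Up to variants there are at most $e$ windows, at most $e$ ways to enlarge a given window, and at most $e\,4^m$ calls. Each rule has at most $e$ instances over a window. Evaluation thus takes time polynomial in $e$, $2^m$ and the size of the input. Both $e$ and $m$ are at most exponential, and $m$ is polynomial if arities are bounded.

\emph{Lower bound.} We use the equality of 2EXPTIME and alternating exponential space \cite{CKS81}. Fix an alternating machine with an exponential space bound, in which every non-halting configuration has two successors. On a given input, write configurations as words of length $2^n$ over an alphabet $\Sigma$, with $n$ polynomial in the input length. Both ends of the word hold a marker $\#$ that the head never visits, and the scanned symbol also records the state. For $d=1,2$, a function $\delta_d:\Sigma^3\to\Sigma$ gives each inner symbol of the $d$-th successor. The initial configuration is $\gamma_0\cdots\gamma_t$, followed by blanks $\sqcup$ and the right marker.

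Positions are $n$-tuples of the constants $0$ and $1$. We write $[j]$ for the tuple that represents $j$, put $z=2^n-1$, and use $\bar U,\bar U',\bar U''$ for $n$-tuples of variables. The program has the facts $\p{bit}(0)$ and $\p{bit}(1)$, and $\p{bit}(\bar U)$ abbreviates a conjunction. The successor relation on positions is defined by the $n$ rules
\[
\p{next}(\bar Z,0,1,\dots,1,\ \bar Z,1,0,\dots,0)\ar\p{bit}(\bar Z),
\]
where $\bar Z$ has length $0,\dots,n-1$. For each $\gamma\in\Sigma$ there is a rule with head $c_\gamma(X,\bar U)$, whose body consists of the literals $\no c_{\beta}(X,\bar U)$ for all $\beta\neq\gamma$. The remaining rules are as follows, for all $\alpha,\beta,\gamma\in\Sigma$ and $d=1,2$.
\begin{align*}
\p{scan}_d(X,Y,[0])&\ar c_\#(Y,[0]).\\
\p{scan}_d(X,Y,\bar U')&\ar\p{scan}_d(X,Y,\bar U),\p{next}(\bar U,\bar U'),\p{next}(\bar U',\bar U''),\\
&\qquad c_\alpha(X,\bar U),c_\beta(X,\bar U'),c_\gamma(X,\bar U''),c_{\delta_d(\alpha,\beta,\gamma)}(Y,\bar U').\\
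\p{move}_d(X,Y)&\ar\p{scan}_d(X,Y,[z-1]),c_\#(Y,[z]).\\
\p{has}_\gamma(X)&\ar c_\gamma(X,\bar U),\p{bit}(\bar U).\\
\p{win}_d(X)&\ar\p{move}_d(X,Y),\p{acc}(Y).\\
\p{acc}(X)&\ar\p{has}_\gamma(X).\quad\text{($\gamma$ records an accepting state)}\\
\p{acc}(X)&\ar\p{has}_\gamma(X),\p{win}_d(X).\quad\text{($\gamma$ records an existential state)}\\
\p{acc}(X)&\ar\p{has}_\gamma(X),\p{win}_1(X),\p{win}_2(X).\quad\text{($\gamma$ records a universal state)}\\
\p{tail}(X,[z])&\ar c_\#(X,[z]).\\
\p{tail}(X,\bar U)&\ar c_\sqcup(X,\bar U),\p{next}(\bar U,\bar U'),\p{tail}(X,\bar U').\\
q&\ar c_{\gamma_0}(X,[0]),\dots,c_{\gamma_t}(X,[t]),\p{tail}(X,[t+1]),\p{acc}(X).
\end{align*}
The program is normal, has no comparisons, and can be written in polynomial time.

Let $q\in M\in\RAS(\Pi[E])$. By consistent support, for each constant $x$ and position $j$ the set $M$ contains at most one atom $c_\gamma(x,[j])$. Say that $x$ \emph{stores} a configuration if these atoms spell it. By (E3), all other atoms of $M$ are derived from the $c_\gamma$-atoms by the definite rules. If $x$ stores a non-halting configuration and $\p{move}_d(x,y)\in M$, then $y$ stores its $d$-th successor. By induction on derivations, if $\p{acc}(x)\in M$ and $x$ stores a configuration, then the machine accepts from that configuration. The rule for $q$ now shows that the input is accepted.

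Conversely, let the input be accepted. Take one fresh constant for each configuration. Choose exactly one atom $c_\gamma(x,\bar u)$ for each tuple $(x,\bar u)$ over the universe, in such a way that each fresh constant stores its configuration. Closing this set under the definite rules gives an answer set that contains $q$. By (E2) it is a resource-based answer set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{contextual}]
By Theorem~\ref{correct}, at each stage some resource-based answer set of some grounding contains all atoms answered ``yes'' so far. No such set contains an atom already answered ``no'', since otherwise that atom would have been answered ``yes''. Containing the former atoms is therefore the same as agreeing with all answers given so far. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{wfs}]
Without order comparisons, $\Pi[E]$ depends up to renaming only on $|E|$. The cases $|E|<k$ involve ground programs of exponential size, and can be settled by exhaustive search in doubly exponential time.

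Let $|E|,|E'|\geq k$. Two ground atoms are \emph{similar} if they differ by an injective renaming of fresh constants. Say that $I\subseteq B(E)$ and $I'\subseteq B(E')$ \emph{match} if $A\in I\Leftrightarrow A'\in I'$ for all similar $A\in B(E)$ and $A'\in B(E')$. A rule instance uses at most $k$ fresh constants. So a renaming that maps its head into $B(E')$ extends to an injective renaming of the whole instance into $E'$, and symmetrically. By induction on the stages of the least model, if $I$ and $I'$ match, then so do $\Gamma_{\Pi[E]}(I)$ and $\Gamma_{\Pi[E']}(I')$. Hence $W^+(\Pi[E])$ and $W^+(\Pi[E'])$ match.

Compute this set for $k$ fresh constants. Split each rule of $\Pi$ into copies, one for each complete specification of the equalities and disequalities among its variables and $K$. Discard the copies whose negated atoms include one similar to an atom of the computed set, and call the result $\Pi'$. Keeping $K$ and the predicates fixed, we have $\Pi'[E]=\Pi[E]^w$ whenever $|E|\geq k$.

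A consistently supported set of $\Pi'[E]$ remains so when $E$ grows. By Lemma~\ref{wlemma} and Theorem~\ref{correct}, some member of some $\RASW(\Pi[E])$ with $|E|\geq k$ includes $Q$ iff $Q$ succeeds for $\Pi'$. The program $\Pi'$ has exponential size and the same parameters $e$ and $m$ as $\Pi$. So the total time is doubly exponential.
\end{proof}

\section{Proofs from Section~\ref{characterization}}

It is undecidable whether a two-counter machine $C$, started in state $0$ with both counters empty, reaches its halting state $h$ \cite{Min67}. We associate with $C$ a definite program $\Pi_C$, which reads a binary predicate $s$. It contains the fact $\p{st}_0(0,0)$ and the rule $\p{halt}\ar\p{st}_h(X,Y)$. If state $i$ increments the first counter and moves to $j$, it contains
\[
\p{st}_j(X',Y)\ar\p{st}_i(X,Y),s(X,X').
\]
If state $i$ moves to $j$ when the first counter is empty, and otherwise decrements it and moves to $j'$, it contains
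\[
\p{st}_j(0,Y)\ar\p{st}_i(0,Y).\qquad
\p{st}_{j'}(X,Y)\ar\p{st}_i(X',Y),s(X,X').
\]
The second counter is treated symmetrically. A set of $s$-atoms is \emph{linear} if it is the graph of an injective partial function whose range does not contain $0$.

\begin{lemma}\label{machine}
If $\Pi_C$ derives $\p{halt}$ from a linear set of $s$-atoms, then $C$ halts. If $C$ halts, then for some $n$ the program $\Pi_C$ derives $\p{halt}$ from $\{s(i,i+1):0\leq i<n\}$.
\end{lemma}
\begin{proof}
In a linear set, the connected component of $0$ is a simple directed path that starts at $0$. Identify its elements with their distances from $0$. By induction, every derived atom $\p{st}_i(x,y)$ then describes a configuration reached by $C$. For the second claim, let $n$ bound the counters in the halting run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
Let $M\in\RAS(P_0)$ be included in no member of $\SEM(P_0)$, and let $R\subseteq P_0$ have $M$ as an answer set. Thus the query $M$ is accepted in $R$, and becomes rejected when the rest of $P_0$ is added. In both parts we use this to enforce linearity.

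\smallskip
(a) Regard each atom $A$ of $P_0$ as a new binary predicate. For a rule, a program or a set of atoms, the suffix $(X,Z)$ indicates that each $A$ is replaced by $A(X,Z)$. Let $\Pi$ consist of:
\begin{itemize}
\item the rules $R(X,Z)$, each with the comparison $X<Z$;
\item the rules $P_0(X,Z)$, each with the comparisons $X<Y$ and $Y<Z$;
\item the rule $s(X,Z)\ar M(X,Z),\ 0\leq X,\ X<Z$, and the rules of $\Pi_C$.
\end{itemize}
Fix a universe, and two of its elements $x<z$. The ground rules that the first two items produce for this pair form a self-contained subprogram. It is $R(x,z)$ if no element of the universe lies between $x$ and $z$, and it is $P_0(x,z)$ otherwise.

Suppose that $\p{halt}\in N\in\SEM(\Pi[E])$. By (E3), $N$ is the least model of the rules in the third item together with the atoms of $N$ that occur in the first two. So if $s(x,z)\in N$, then $0\leq x<z$ and $M(x,z)\subseteq N$. If some element lay between $x$ and $z$, Relevance would give a member of $\SEM(P_0(x,z))$ that includes $M(x,z)$. By (E1) there is none. Hence the $s$-atoms of $N$ link consecutive non-negative elements, and form a linear set. By Lemma~\ref{machine}, $C$ halts.

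Conversely, let $C$ halt. Take $n$ as in Lemma~\ref{machine} and the universe $\{0,\dots,n\}$. The union of the programs $R(i,i+1)$ is self-contained. These programs share no atoms, so the union of the sets $M(i,i+1)$ is an answer set of it. By (E2) and Relevance, some $\SEM$-model of the whole grounding includes this set. By (E3) that model contains all the atoms $s(i,i+1)$, and hence $\p{halt}$.

So the query $\{\p{halt}\}$ has a positive answer iff $C$ halts.

\smallskip
(b) Let $\Pi_C'$ consist of $\Pi_C$ and the rules
\[
\begin{array}{ll}
s(X,Y)\ar\no t(X,Y).\qquad & \p{bad}\ar s(X,Y),s(X,Z),Y\neq Z.\\
t(X,Y)\ar\no s(X,Y). & \p{bad}\ar s(X,Z),s(Y,Z),X\neq Y.\\
 & \p{bad}\ar s(X,0).
\end{array}
\]
We claim that
\begin{equation}\label{bottom}
C\text{ halts iff some member of some }\SEM(\Pi_C'[E])\text{ contains }\p{halt}\text{ and not }\p{bad}.
\end{equation}
By (E3), the $s$-atoms of such a member are linear and derive $\p{halt}$, so $C$ halts. Conversely, every set of $s$-atoms over the universe is the set of $s$-atoms of an answer set. The choice $\{s(i,i+1):0\leq i<n\}$ gives the other direction, by Lemma~\ref{machine} and (E2).

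Now regard the atoms of $P_0$ as new predicates of arity zero, which is harmless by (E1). Let $P_1$ consist of $R$ and of all the rules of $P_0$ with $\p{bad}$ added to their bodies. Put $\Pi=\Pi_C'\cup P_1$. In each grounding, $\Pi_C'[E]$ is self-contained and none of its atoms is negated in $P_1$. Moreover $P_1/S=P_0$ if $\p{bad}\in S$, and $P_1/S=R$ otherwise. No member of $\SEM(P_0)$ includes $M$, whereas $M\in\SEM(R)$ by (E2). By positive Modularity, some member of $\SEM(\Pi[E])$ includes $M\cup\{\p{halt}\}$ iff some member of $\SEM(\Pi_C'[E])$ contains $\p{halt}$ and not $\p{bad}$. By \eqref{bottom}, the query $M\cup\{\p{halt}\}$ has a positive answer iff $C$ halts.

\smallskip
In both parts $P_0$, $R$ and $M$ are fixed, so $\Pi$ is computable from $C$. Its predicates have arity at most two, and it is normal if $P_0$ is.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{unique}]
For $\SEM=\RAS$ the problem is decidable by Theorem~\ref{complexity}. Conversely, suppose that it is decidable, and let $P$ be a finite ground program. By Theorem~\ref{gap}, each $M\in\RAS(P)$ is included in some $N\in\SEM(P)$. As $N$ is consistently supported and $M$ is maximal, $N=M$. So $\RAS(P)\subseteq\SEM(P)$. In turn, each $N\in\SEM(P)$ is included in some $M\in\RAS(P)$. Both are $\SEM$-models, so $N=M$ by incomparability. Under positive Modularity only part (b) of Theorem~\ref{gap} is needed, and it uses no order comparisons.
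\end{proof}

\begin{proof}[Proof of Proposition~\ref{constraints}]
The proof of \eqref{bottom} uses only (E2) and (E3), so it applies to $\RAS$. Take $\Pi=\Pi_C'$, $A=\p{halt}$ and $H=\p{bad}$. Every grounding has an answer set with no $s$-atoms, and this answer set does not contain $\p{bad}$.
\end{proof}

\end{document}
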